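# Cube-Root Oracle Complexity of Cutting-Plane Training with a Cache

Claude

*Autonomous unpublished manuscript*

**Abstract** The 1-slack cutting-plane algorithm for structural SVMs is usually run with a cache of the labels that the separation oracle has returned for each example. The cache saves many oracle calls in practice, but the known guarantee is the same as without it: $O(K)$ sweeps of the oracle through the data, where $K=CR^2/\varepsilon$. We show that the cached algorithm makes only $O((m^2K)^{1/3})$ sweeps, where $m$ is the average number of distinct labels returned per example. The bound does not depend on the number of examples, the number of features, or the size of the output space. For caches of limited size, it holds with $m$ replaced by the number of cache misses per example. A matching lower bound shows that no deterministic algorithm can use fewer rounds of oracle calls, up to a constant factor. Furthermore, we determine how much is gained by calling the oracle only for selected examples. For $m\le\sqrt K$ and sufficiently many examples $n$, deterministic training takes $\Theta(n(mK)^{1/3})$ calls, a factor $m^{1/3}$ fewer than training by full sweeps.

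**Key words:** Structural SVMs, Cutting-Plane Methods, Caching, Oracle Complexity

## 1 Introduction

Consider training a structured predictor whose separation oracle is expensive, for example a parser or a graph-cut solver. Training time is then governed by how often the oracle is called. The 1-slack algorithm of Joachims, Finley and Yu (2009) calls it in *sweeps*, once for each of the $n$ training examples. It needs $O(K)$ sweeps, where $K=CR^2/\varepsilon$ combines the regularization constant $C$, the radius $R$ of the features, and the precision $\varepsilon$.

Their implementation adds a heuristic. It remembers recent labels for each example, assembles new constraints from these labels, and makes a sweep only when this fails. With this cache, the three structured problems in their Table 1 take 8, 37 and 23 sweeps, although $C/\varepsilon$ ranges from $5\cdot10^4$ to $10^8$. They report that the number of calls hardly changes with $C$ or $\varepsilon$, and they conjecture that calling the oracle selectively would reduce it further.

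Caching has since been built into other training methods, but the analyses show only that it does little harm. Shah et al (2015) inherit the rate of the uncached method, Osokin et al (2016) prove that rate with worse constants, and the lazy conditional gradient methods of Braun et al (2017) preserve the rates of their non-lazy versions. For the related multi-cut method of stochastic programming, the bound of Birge and Louveaux (1988) counts all available cuts and so grows linearly with $n$. Recent bounds for bundle methods do improve with the number of stored cuts (Lin and Zhang, 2026). However, they depend on the number of pieces of the whole objective, which can be $m^n$ when each example has $m$ labels.

In this paper, we ask whether the cache changes the convergence rate itself. We show that it does. If the cache misses $M$ times per example on average, the number of sweeps is at most
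$$
(256\,M^2K)^{1/3}+\log_2K+4 .
$$
In particular, if the oracle returns $m$ distinct labels per example and all are kept, the dependence on $C/\varepsilon$ drops from linear to a cube root. The reason is that the cached model is wrong only on the examples that miss. If few examples miss, a large violation requires a long step of the weight vector, and long steps increase the dual objective substantially.

We then show that this rate is optimal. Among deterministic algorithms that access the data through the separation oracle, the cached algorithm uses the fewest rounds up to a constant factor, for all $n$, $m$ and $K$. Finally, we give a worst-case answer to the conjecture on selective calls. For $m\le\sqrt K$, an algorithm that asks again only for the examples that missed needs $O(n(mK)^{1/3})$ calls, and this is again optimal for deterministic algorithms once $n$ is large enough.

## 2 Structural SVMs and the Separation Oracle

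Let $(x_1,y_1),\dots,(x_n,y_n)$ be the training sample, $\Psi$ the joint feature map into $\Re^N$, and $\Delta\ge0$ a loss with $\Delta(y,y)=0$. For margin-rescaling, let $\psi_i(y)=\Psi(x_i,y_i)-\Psi(x_i,y)$. For slack-rescaling, let $\psi_i(y)$ be this vector multiplied by $\Delta(y_i,y)$. In both cases we assume $\|\psi_i(y)\|\le R$ and write
$$
h_i(y,w)=\Delta(y_i,y)-w^T\psi_i(y),\qquad r_i(w)=\max_{y\in\mathcal Y}h_i(y,w),\qquad r=\frac1n\sum_{i=1}^n r_i .
$$
Training minimizes $P(w)=\frac12\|w\|^2+C\,r(w)$ (Tsochantaridis et al, 2005). We denote the minimizer by $w^*$ and the minimum by $P^*$, and we call $w$ an *$\varepsilon$-solution* if $P(w)\le P^*+C\varepsilon$. Throughout, $K=CR^2/\varepsilon\ge1$.

For a vector of labels $\bar{\mathbf y}\in\mathcal Y^n$, let $H(\bar{\mathbf y},w)=\frac1n\sum_i h_i(\bar y_i,w)$. Minimizing $P$ is equivalent to the following problem (Joachims et al, 2009).

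**Optimization Problem 1** (1-SLACK STRUCTURAL SVM)
$$
\min_{w,\ \xi\ge0}\ \tfrac12\|w\|^2+C\xi\qquad s.t.\quad \forall\bar{\mathbf y}\in\mathcal Y^n:\ H(\bar{\mathbf y},w)\le\xi
$$

A *call* to the separation oracle takes a pair $(i,w)$ and returns a label that maximizes $h_i(\cdot,w)$. We identify this label with the affine function $h_i(y,\cdot)$. Our lower bounds concern algorithms that learn about the data only through such calls.

Without a cache, the $O(K)$ bound of Teo et al (2007) and Joachims et al (2009) has the right dependence on $\varepsilon$ in general (see also Zhang et al, 2010a). Faster rates are known under stronger oracles. Smoothing needs $O(\sqrt{K\log|\mathcal Y|})$ passes if marginals can be computed (Zhang et al, 2010b). With a proximal oracle for each $r_i$, deterministic algorithms need $\Theta(n\sqrt K)$ calls (Woodworth and Srebro, 2016). Our bounds use only the separation oracle, and they are of smaller order than these for $m\ll K^{1/4}$ and $m\ll K^{1/2}$ respectively.

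Randomization offers different trade-offs. Block-coordinate Frank-Wolfe needs roughly $n+K$ calls in expectation, made one after another (Lacoste-Julien et al, 2013), and our results do not supersede this count. Randomized smoothing needs about $(NK)^{1/3}$ rounds of parallel calls, which grows with the number of features (Bubeck et al, 2019).

## 3 Training with a Cache

### 3.1 Cutting-Plane Algorithm

Algorithm 1 is the cached algorithm of Joachims et al (2009, Section 4). They leave open how violated a cached constraint must be in order to be used. We allow any threshold between $\varepsilon/4$ and $\eta/4$, where $\eta$ tracks the violations found by the oracle up to a factor of two. A halving estimate of this kind is also used by Braun et al (2017).

**Algorithm 1** for training structural SVMs via the 1-slack formulation with a cache.

```
 1: Input: training sample, C, ε
 2: W ← ∅;  Cache_i ← ∅ for all i;  η ← ∞
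 3: loop
 4:    (w,ξ) ← argmin ½‖w‖² + Cξ   s.t. ξ ≥ 0 and H(ȳ,w) ≤ ξ for all ȳ ∈ W
 5:    if η < ∞ then
 6:       ŷ_i ← argmax { h_i(y,w) : y ∈ Cache_i } for all i
 7:       choose τ ∈ [ε/4, η/4]
 8:    if η = ∞ or H(ŷ,w) − ξ ≤ τ then                         (sweep)
 9:       ŷ_i ← oracle(i,w), and insert ŷ_i into Cache_i, for all i
10:       v ← H(ŷ,w) − ξ
11:       if v ≤ ε then return (w,ξ)
12:       if v ≤ η/2 then η ← v
13:    W ← W ∪ {ŷ}
```

The caches may be managed in any way, subject to one condition: the label returned in a sweep stays in the cache until the next sweep. This holds for least-recently-used caches of any size $f\ge1$.

We number the sweeps $t=1,\dots,T$ and write $w_t,\xi_t,\tau_t,v_t$ for the values in sweep $t$. Let
$$
D_t=\tfrac12\|w_t\|^2+C\xi_t,\qquad d_t=\|w_t-w_{t-1}\| .
$$
Since Line 4 relaxes Optimization Problem 1 and $v_t=r(w_t)-\xi_t$,
$$
D_t\le P^*\le P(w_t)=D_t+Cv_t . \tag{1}
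$$

A sweep is *leading* if it sets $\eta$ in Line 12, and *ordinary* if it is neither leading nor final. A *phase* consists of a leading sweep and all subsequent iterations before the next leading or final sweep. Its *value* is the $\eta$ set by its leading sweep.

**Lemma 1.** (MOVEMENT AND PHASES)

*(a) For every sweep $s$, we have $\sum_{t>s}d_t^2\le2Cv_s$, and $\|w_t-w^*\|^2\le2Cv_s$ for all $t\ge s$.*

*(b) There are at most $\log_2K+3$ phases, and their values satisfy $\sum1/\eta\le2/\varepsilon$.*

*Proof.* (a) For the working set $W$ of sweep $t$, let
$$
F_t(w)=\tfrac12\|w\|^2+C\max\{0,\max_{\bar{\mathbf y}\in W}H(\bar{\mathbf y},w)\}.
$$
This function is 1-strongly convex, it has minimum $D_t$ at $w_t$, and $F_{t-1}\le F_t\le P$. Hence
$$
D_t\ge F_{t-1}(w_t)\ge D_{t-1}+\tfrac12d_t^2,\qquad P^*\ge F_t(w^*)\ge D_t+\tfrac12\|w^*-w_t\|^2 .
$$
Both claims follow, because $P^*-D_s\le Cv_s$ by (1).

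(b) Each value exceeds $\varepsilon$ and is at most half of the previous one, which bounds the sum. The first sweep takes place at $w_1=0$ and yields a constraint $\bar{\mathbf y}$ with $H(\bar{\mathbf y},0)=r(0)$. The optimality condition for $F_t$ gives $\|w_t\|\le CR$. So for $t\ge2$,
$$
v_t\le r(w_t)-H(\bar{\mathbf y},w_t)\le2R\|w_t\|\le2CR^2 .
$$
All values after the first therefore lie in $(\varepsilon,2K\varepsilon]$, and there are at most $\log_2K+2$ of them. □

We first confirm that the cache does not increase the order of the number of quadratic programs. We use one fact from the proof of Theorem 5 in Joachims et al (2009): adding a constraint that the current solution violates by $\gamma$ increases the optimal value in Line 4 by at least $\min\{C\gamma/2,\ \gamma^2/(8R^2)\}$.

**Theorem 1.** (CORRECTNESS OF ALGORITHM 1) *Algorithm 1 terminates and returns an $\varepsilon$-solution. With $\tau=\eta/4$, it makes at most $256K+8\log_2K+25$ iterations.*

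*Proof.* Every added constraint is violated by more than $\varepsilon/4$, and the value in Line 4 never exceeds $P^*$. So the algorithm terminates, and (1) shows that it returns an $\varepsilon$-solution.

With $\tau=\eta/4$, every constraint added in a phase of value $\eta$ is violated by more than $\eta/4$. By (1), the value in Line 4 can increase by at most $C\eta$ from the start of the phase. The phase thus has at most $\max\{8,\,128CR^2/\eta\}$ iterations. We sum over the phases with Lemma 1(b) and add the final iteration. □

### 3.2 How Many Sweeps are Made?

Example $i$ *misses* in sweep $t$ if the returned label was not in its cache. Let $p_t$ be the fraction of examples that miss in sweep $t$. Then $M=\sum_tp_t\ge1$ is the average number of misses per example.

**Lemma 2.** (VIOLATIONS REQUIRE MISSES AND MOVEMENT) *For every sweep $t\ge2$,*
$$
v_t\le\tau_t+2R\,p_t\,d_t .
$$

*Proof.* Let $c_i$ be the maximum of $h_i(y,w_t)$ over the cache just before the sweep. By Line 8, $\frac1n\sum_ic_i-\xi_t\le\tau_t$. If example $i$ does not miss, then $r_i(w_t)=c_i$.

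If it misses, let $y$ and $y'$ be the labels returned in sweeps $t$ and $t-1$. The label $y'$ is in the cache, and $h_i(y,w_{t-1})\le h_i(y',w_{t-1})$. Therefore
$$
r_i(w_t)-c_i\le h_i(y,w_t)-h_i(y',w_t)\le(\psi_i(y')-\psi_i(y))^T(w_t-w_{t-1})\le2Rd_t .
$$
Averaging over $i$ proves the claim. □

**Theorem 2.** (SWEEP COMPLEXITY OF ALGORITHM 1) *For any training sample, the ordinary sweeps satisfy $\sum_tp_t^{-2}\le256K$, and the total number of sweeps is*
$$
T\le(256\,M^2K)^{1/3}+\log_2K+4 . \tag{2}
$$

*Proof.* Consider an ordinary sweep $t$ in a phase of value $\eta$. We have $v_t>\eta/2$ and $\tau_t\le\eta/4$, so Lemma 2 gives $2Rp_td_t>\eta/4$. In particular $p_t>0$. Summing over the ordinary sweeps of the phase and applying Lemma 1(a) to its leading sweep,
$$
\sum_t\frac1{p_t^2}\le\frac{64R^2}{\eta^2}\sum_td_t^2\le\frac{128\,CR^2}{\eta}. \tag{3}
$$
The first claim now follows from Lemma 1(b).

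By Hölder's inequality, any set of $k$ ordinary sweeps satisfies
$$
k=\sum_tp_t^{2/3}p_t^{-2/3}\le\Big(\sum_tp_t\Big)^{2/3}\Big(\sum_tp_t^{-2}\Big)^{1/3}. \tag{4}
$$
So there are at most $(256M^2K)^{1/3}$ ordinary sweeps. The remaining ones are the at most $\log_2K+3$ leading sweeps and the final sweep. □

The theorem places no restriction on the size of $\mathcal Y$, and the algorithm does not need to know $M$. The following corollary applies it to different caches.

**Corollary 1.** (MISS RATE, NUMBER OF LABELS, AND CACHE SIZE)

*(a) If $\bar p=M/T$ is the average miss rate, then $T\le\max\{2048\,\bar p^{\,2}K,\ 2\log_2K+8\}$.*

*(b) Suppose that nothing is evicted and that the oracle returns on average at most $m$ distinct labels per example. Then $T=O(\min\{K,(m^2K)^{1/3}\})$. With $\tau=\varepsilon/4$, also $T\le nm+1$.*

*(c) Suppose that each cache holds $f$ labels and evicts only to make room for a new one. If a fraction $\pi$ of the examples receives more than $f$ distinct labels, then $T=O((f^2K)^{1/3}+\pi^2K)$.*

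*Proof.* (a) If $T\ge2\log_2K+8$, then (2) gives $(T/2)^3\le256\bar p^{\,2}T^2K$.

(b) Each label misses at most once per example, so $M\le m$. We apply (2), and (a) with $\bar p\le1$. With $\tau=\varepsilon/4$, a sweep without misses is final by Lemma 2.

(c) Here $M\le f+\pi T$. So either $M\le2f$ and we apply (2), or $\bar p\le2\pi$ and we apply (a). □

By part (a), the $O(K)$ bound shrinks with the *square* of the miss rate. This is consistent with the example that Joachims et al (2009) use to show tightness. That example has infinitely many classes, and it misses in every sweep.

The number of misses can also be bounded in terms of the solution alone. Let $\Gamma(\rho)$ be the average number of competitors that come within $\rho$ of the best label at $w^*$,
$$
\Gamma(\rho)=\frac1n\sum_{i=1}^n\Big(\big|\{y:h_i(y,w^*)\ge r_i(w^*)-\rho\}\big|-1\Big).
$$

**Corollary 2.** (FEW NEAR-TIES) *If nothing is evicted and $\Gamma(\rho)\le\nu+\beta\rho$ for all $\rho>0$, then*
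$$
T=O\Big((\nu^2K)^{1/3}+\big(1+(\beta CR^2)^{2/3}\big)(1+\log K)\Big).
$$

*Proof.* In a phase of value $\eta$, every sweep has $\|w_t-w^*\|\le\sqrt{2C\eta}$ by Lemma 1(a). So every returned label is within $\rho=2R\sqrt{2C\eta}$ of the best label at $w^*$. For each example, the labels that miss in the ordinary sweeps differ from each other and from the label of the leading sweep. Hence $\sum_tp_t\le\nu+\beta\rho$ over these sweeps. By (3) and (4), their number is at most
$$
(128\,\nu^2CR^2/\eta)^{1/3}+(1024\,\beta^2C^2R^4)^{1/3}.
$$
The first term sums geometrically over the phases, and Lemma 1(b) bounds the number of phases. □

The polynomial dependence on $1/\varepsilon$ is thus confined to the term with $\nu$, which accounts for exact or almost exact ties. When these are rare, additional precision costs few sweeps. This agrees qualitatively with Figure 8 of Joachims et al (2009).

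### 3.3 Can Any Algorithm Use Fewer Sweeps?

We now consider algorithms that work in *rounds*. In each round the algorithm submits a set of calls and then receives all answers. It may use different weight vectors for different examples, and many for the same example. A sweep is a special case of a round.

Let $\mathcal I(n,m)$ be the class of problems with $n$ examples in which the oracle has at most $m$ possible answers for each example. We describe hard problems by giving each example an ordered list of at most $m$ affine functions. Each list contains the zero function, all gradients have norm at most $R$, and the oracle returns the first maximizer in the list.

Such lists define a structural SVM. We add one constant to all functions so that their values at $w=0$ are positive, which shifts $P$ by a constant. We give the examples distinct correct labels, and each function an incorrect label whose loss is its value at zero and whose vector $\psi_i$ is its negative gradient. The correct label is then never a maximizer. Any number of further labels with $\psi_i=0$ and small loss can be added without changing the oracle.

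The following construction arranges copies of the classical hard function for parallel optimization (Nemirovski, 1994) in a chain. The chain and the treatment of random directions follow Woodworth and Srebro (2016).

**Theorem 3.** (LOWER BOUND ON ROUNDS) *For $n\ge1$, $m\ge2$ and $K\ge64$, there is an integer*
$$
J=\Omega\big(\min\{K,\ (m^2K)^{1/3},\ nm\}\big)
$$
*such that the following holds for any $Z$ and $B$ and all sufficiently large $N$.*

*(a) Every deterministic algorithm with fewer than $J$ rounds and at most $Z$ calls fails to return an $\varepsilon$-solution for some problem in $\mathcal I(n,m)$.*

*(b) Every randomized algorithm with these limits, whose queries and output have norm at most $B$, fails with probability at least $1/2$ for some problem in $\mathcal I(n,m)$.*

*Proof.* Let
$$
b=\min\{m-1,\lfloor K/64\rfloor\},\qquad G=\min\{n,\lfloor(K/(64b))^{1/3}\rfloor\},\qquad J=Gb .
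$$
If $b=\lfloor K/64\rfloor$, then $J\ge K/128$. Otherwise $b\ge m/2$ and $J\ge\min\{nb,(b^2K)^{1/3}/8\}$. So $J$ has the claimed order.

Let $\sigma=CR/(4GJ)$ and $\gamma=\sigma/(16J^2)$. For orthonormal vectors $e_1,\dots,e_J$, write $u_t(w)=e_t^Tw$ and $u_0(w)=\sigma$. Block $j\in\{1,\dots,G\}$ consists of the functions
$$
\ell_t(w)=\frac R{\sqrt2}\big(u_{(j-1)b}(w)-u_t(w)-3\gamma t\big),\qquad (j-1)b<t\le jb .
$$
For each $j$, a separate group of $\lfloor n/G\rfloor$ examples receives block $j$ and the zero function. Any remaining examples receive only the zero function.

Call $w$ *$t$-blind* if $|u_s(w)|\le\gamma$ for all $s\ge t$. At such a point, no $\ell_s$ with $s>t$ is maximal in its list. To see this, let $s$ belong to block $j$. If $(j-1)b\ge t$, then $\ell_s(w)<0$. Otherwise $t$ also belongs to block $j$, and $\ell_s(w)-\ell_t(w)\le\frac R{\sqrt2}(2\gamma-3\gamma)<0$.

Next, no $J$-blind point $w$ is an $\varepsilon$-solution. The last functions of the blocks telescope, so that
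$$
\sum_{j=1}^G\ell_{jb}(w)\ge\frac R{\sqrt2}(\sigma-\gamma-3\gamma J^2)\ge\frac{R\sigma}2 .
$$
Since $\lfloor n/G\rfloor/n\ge1/(2G)$, this gives $r(w)\ge R\sigma/(4G)$. On the other hand, $r$ vanishes at $\sigma\sum_te_t$. Therefore
$$
P(w)-P^*\ge\frac{CR\sigma}{4G}-\frac{J\sigma^2}2=\frac{C^2R^2}{32\,G^3b}\ge2C\varepsilon .
$$

Now run the algorithm against a truncated oracle that ignores all $\ell_s$ with $s>t$ in round $t$, and regard the output as a query in round $J$. The queries of round $t$ depend only on $e_1,\dots,e_{t-1}$ and the random bits of the algorithm. If they are $t$-blind for every $t$, then this run coincides with the true run, and the algorithm fails.

For (a), we choose $e_t$ after the queries of round $t$ have been submitted, orthogonal to all queries so far and to $e_1,\dots,e_{t-1}$. This is possible for $N>Z+J$.

For (b), we draw the orthonormal vectors uniformly at random and stop the run at the first round that contains a query that is not blind. Given $e_1,\dots,e_{t-1}$, each $e_s$ with $s\ge t$ is uniform on the unit sphere of their orthogonal complement. So a query $w$ of round $t$ has $\mathrm E[u_s(w)^2]\le B^2/(N-J)$. By Markov's inequality and a union bound, some query fails to be blind with probability at most $(Z+1)JB^2/(\gamma^2(N-J))$. This is at most $1/2$ for large $N$, and averaging yields a fixed problem as claimed. □

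## 4 Training with Selective Oracle Calls

Theorem 3 shows that deterministic algorithms based on full sweeps need order $n(m^2K)^{1/3}$ calls when $m\le K$ and $n$ is large. We now show that selective calls reduce the exponent of $m$ from $2/3$ to $1/3$.

### 4.1 Selective Algorithm

For a convex function $\phi$ and $\mu>0$, the Moreau envelope is
$$
\phi^\mu(w)=\min_u\Big\{\phi(u)+\frac1{2\mu}\|u-w\|^2\Big\}.
$$
We use its standard properties (Moreau, 1965; see also Woodworth and Srebro, 2016, Lemma 1). If $u$ is the minimizer, then $\nabla\phi^\mu(w)=(w-u)/\mu$ is a subgradient of $\phi$ at $u$. The gradient is $(1/\mu)$-Lipschitz. If $\phi$ is $R$-Lipschitz, then $\phi\le\phi^\mu+\mu R^2/2$.

Let $P_\mu(w)=\frac12\|w\|^2+\frac Cn\sum_ir_i^\mu(w)$, and let $c_i(w)\le r_i(w)$ be the maximum of $h_i(y,w)$ over the cache of example $i$. In this section nothing is evicted, and we assume that the oracle has finitely many possible answers.

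The procedure REFRESH$(w,\mu)$ does the following for each example $i$. It computes the minimizer $u$ of $c_i(u)+\frac1{2\mu}\|u-w\|^2$ and calls the oracle at $(i,u)$. If the returned label is new, it adds the label to the cache and repeats these steps for the same example. The procedure thus makes $n$ calls, plus one for each new label.

When it stops, $c_i(u)=r_i(u)$. Since $c_i\le r_i$, the point $u$ is then also the minimizer for $r_i$, and
$$
\nabla c_i^\mu(w)=\nabla r_i^\mu(w). \tag{5}
$$
In particular, $\nabla P_\mu(w)$ is known after REFRESH$(w,\mu)$.

Algorithm 2 takes a long step on the smoothed cache model and keeps the step if few examples miss at its endpoint. The analysis combines the excessive gap technique of Nesterov (2005) with the relative error condition of Monteiro and Svaiter (2013). Kovalev et al (2022) accelerate in a similar way when a model with a small, smooth error is given in advance. Karmarkar et al (2025) use the principle of either accepting a step or improving the model for matrix games. Here, the fraction of misses controls both outcomes.

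**Algorithm 2** for training structural SVMs with selective oracle calls.

```
 1: Input: training sample, C, ε, R
 2: Cache_i ← {y_i} for all i;  w ← 0;  μ ← C
 3: REFRESH(w,μ);  z ← −∇P_μ(w)
 4: while μR² > 2ε do
 5:    q ← (a²/K)^(1/3), where a is the current average cache size
 6:    choose θ ∈ (0,1) with θ/(1−θ) = √(μ/(2Cq))
 7:    μ' ← (1−θ)μ;  λ ← (1−θ)/θ²;  w̄ ← (1−θ)w + θz
 8:    REFRESH(w̄,μ')
 9:    w' ← argmin_u  ½‖u‖² + (C/n) Σ_i c_i^{μ'}(u) + (λ/2)‖u − w̄‖²
10:    REFRESH(w',μ');  p ← fraction of the caches that grew in this line
11:    if p ≤ q then                                            (accept)
12:       z ← (1−θ)z + θ(w' − ∇P_{μ'}(w'));  w ← w';  μ ← μ'
13: return w
```

Line 9 is a convex quadratic program over the cached labels and makes no oracle calls. Note that Lines 6 and 7 give $\lambda=2Cq/\mu'$.

**Theorem 4.** (CORRECTNESS OF ALGORITHM 2) *The point returned by Algorithm 2 is an $\varepsilon$-solution.*

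*Proof.* We show that whenever Line 4 is reached, there is a number $D$ with
$$
P_\mu(w)\le D\qquad\text{and}\qquad Q(u):=D+\tfrac12\|u-z\|^2\le P(u)\ \text{ for all }u. \tag{6}
$$
At termination, this gives $P(w)\le P_\mu(w)+C\mu R^2/2\le P^*+C\varepsilon$.

Initially, take $L$ and $s$ from Lemma 3 (see Appendix) at $(w,\mu)=(0,C)$, and let $Q=L$. Its minimizer is $z=-\nabla P_C(0)=-\frac Cn\sum_ig_i$. Since $\frac12\|z\|^2\le Cs$ by convexity, its minimum is $L(0)-\frac12\|z\|^2\ge L(0)-Cs=P_C(0)$.

A rejected step does not change $w$, $z$ or $\mu$. Consider an accepted step, and let $g=\nabla P_{\mu'}(w')$. With the caches as they are in Line 9, define $E_i=\nabla r_i^{\mu'}-\nabla c_i^{\mu'}$. This map is $(2/\mu')$-Lipschitz. By (5), it vanishes at $\bar w$, and it also vanishes at $w'$ unless cache $i$ grows in Line 10. The optimality condition of Line 9 therefore gives
$$
\|g+\lambda(w'-\bar w)\|=\Big\|\frac Cn\sum_iE_i(w')\Big\|\le\frac{2Cp}{\mu'}\|w'-\bar w\|\le\lambda\|w'-\bar w\| . \tag{7}
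$$

Take $L$ and $s$ from Lemma 3 at $(w',\mu')$, and let $Q'=(1-\theta)Q+\theta L\le P$. This function has the identity as its Hessian, and its minimizer is the new $z$ of Line 12. For any $u$, put $\tilde u=(1-\theta)w+\theta u$, so that $\tilde u-\bar w=\theta(u-z)$. Using $D\ge P_\mu(w)\ge L(w)-\mu s$ and the convexity of $L$,
$$
\begin{aligned}
Q'(u)&\ge(1-\theta)(L(w)-\mu s)+\theta L(u)+\tfrac{1-\theta}2\|u-z\|^2\\
&\ge L(\tilde u)-\mu's+\tfrac\lambda2\|\tilde u-\bar w\|^2\\
&\ge P_{\mu'}(w')+g^T(\tilde u-w')+\tfrac\lambda2\|\tilde u-\bar w\|^2\\
&\ge P_{\mu'}(w')+\frac{\lambda^2\|w'-\bar w\|^2-\|g+\lambda(w'-\bar w)\|^2}{2\lambda}.
\end{aligned}
$$
The last line results from minimizing over $\tilde u$. By (7), $\min Q'\ge P_{\mu'}(w')$, which restores (6). □

**Theorem 5.** (CALL COMPLEXITY OF ALGORITHM 2) *Algorithm 2 terminates. If $A$ is the final average cache size, the number of oracle calls is at most*
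$$
n\big(A+26\,(AK)^{1/3}+\log_2K+4\big).
$$
*On $\mathcal I(n,m)$ with $m\le\sqrt K$, this is $O(n(mK)^{1/3})$.*

*Proof.* The average cache size is nondecreasing and takes finitely many values. Let $A$ be the largest.

A rejected step that starts with $a\in[2^j,2^{j+1})$ increases the average cache size by more than $(4^j/K)^{1/3}$. So there are at most $1+(2^jK)^{1/3}\le2(2^jK)^{1/3}$ such steps. Summing over $1\le 2^j\le A$ gives at most $10(AK)^{1/3}$ rejected steps.

For the accepted steps, let $k=C/\mu$. It starts at 1, and the loop runs only while $k<K/2$. An accepted step replaces $k$ by
$$
k'=\frac k{1-\theta}=k+\sqrt{\frac k{2q}} .
$$
At most $\log_4K+1$ steps have $k'\ge4k$. Every other step has $\sqrt{k'}-\sqrt k\ge1/(3\sqrt{2q})$. Since $qK\le(AK)^{2/3}$, there are at most $3(AK)^{1/3}+1$ of these.

The loop therefore runs at most $I=13(AK)^{1/3}+\log_4K+2$ times. REFRESH is executed at most $2I+1$ times and adds $n(A-1)$ labels in total, which gives the bound. Finally, $A\le m+1$ on $\mathcal I(n,m)$, and $m\le(mK)^{1/3}$ for $m\le\sqrt K$. □

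### 4.2 Can Any Algorithm Use Fewer Calls?

We now let the algorithm choose each call after seeing all previous answers. Woodworth and Srebro (2016) hide the links of a chain in the examples that have not been queried recently. Their functions are sums of absolute values and have exponentially many affine pieces. We use the same adversary with a maximum over prefix sums, so that each link costs only one label.

**Theorem 6.** (LOWER BOUND ON CALLS) *Let $n\ge4$, $K\ge1000$ and $2\le m\le\sqrt K$. For sufficiently large $N$, every deterministic algorithm that returns an $\varepsilon$-solution for all problems in $\mathcal I(n,m)$ makes*
$$
\Omega\big(n\min\{(mK)^{1/3},\ nm\}\big)
$$
*calls on one of them.*

*Proof.* Let
$$
b=\min\{m-1,\lfloor\sqrt{K/1000}\rfloor\},\quad J=\min\{\lfloor(bK)^{1/3}/5\rfloor,\lfloor nb/2\rfloor\},\quad k=\lfloor nb/(2J)\rfloor .
$$
Then $b\ge m/64$ and $2b\le J\le nb/2$, and hence $nb/(4J)\le k\le n/4$. It suffices to show that at least $J\lfloor n/4\rfloor$ calls are needed when $N\ge nJ$.

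Put $\alpha=Rk/(n\sqrt{2b})$ and $\sigma=C\alpha/J$. As before, let $u_t(w)=e_t^Tw$ for orthonormal $e_1,\dots,e_J$, and let $u_0(w)=\sigma$. *Link $t$* is the function $u_{t-1}-u_t$. Each example will receive at most $b$ links $t_1<t_2<\cdots$. Its list consists of the prefix sums
$$
\frac R{\sqrt{2b}}\sum_{l=1}^j(u_{t_l-1}-u_{t_l}),\qquad j=0,1,2,\dots,
$$
in this order. In the basis $e_t$, the gradient of a sum of at most $b$ distinct links has at most $2b$ non-zero entries, each equal to $\pm1$. So all gradients have norm at most $R$, and the problem lies in $\mathcal I(n,m)$.

We divide the calls into $J$ stages of $\lfloor n/4\rfloor$ calls each. During stage $t$, we answer according to the links $1,\dots,t-1$, which have already been assigned. At the end of the stage, we choose $e_t$ orthogonal to all queries so far and to $e_1,\dots,e_{t-1}$. We then assign link $t$ to $k$ examples that were not queried in this stage and have fewer than $b$ links. This is possible, since at most $n/4$ examples were queried and at most $Jk/b\le n/2$ have $b$ links. If the algorithm stops early, we regard its output as one more query and complete the stages with arbitrary calls.

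All answers are correct for the final problem. Indeed, consider a call $(i,w)$ in stage $t$. Example $i$ does not receive link $t$, and all later links vanish at $w$. So the prefixes added later have the same value at $w$ as the longest prefix present at the time of the call, and the first maximizer is unchanged.

Suppose that the algorithm returns $w$ after fewer than $J\lfloor n/4\rfloor$ calls. Then $u_J(w)=0$. We bound each $r_i$ from below by its longest prefix. Since each link occurs in $k$ examples,
$$
r(w)\ge\alpha\sum_{t=1}^J\big(u_{t-1}(w)-u_t(w)\big)=\alpha\sigma .
$$
All links vanish at $\sigma\sum_te_t$. Therefore
$$
P(w)-P^*\ge C\alpha\sigma-\frac{J\sigma^2}2=\frac{C^2\alpha^2}{2J}\ge\frac{C^2R^2b}{64J^3}\ge\frac{125}{64}\,C\varepsilon ,
$$
and $w$ is not an $\varepsilon$-solution. □

The following corollary collects the bounds.

**Corollary 3.** (ORACLE COMPLEXITY OF DETERMINISTIC TRAINING) *Let $n\ge4$, $m\ge2$ and $K\ge1000$. For deterministic algorithms whose number of calls is bounded independently of $N$, finding an $\varepsilon$-solution on $\mathcal I(n,m)$ takes in the worst case*

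- $\Theta(\min\{K,(m^2K)^{1/3},nm\})$ *rounds, which Algorithm 1 attains;*
- $\Theta(n\min\{(mK)^{1/3},nm\})$ *calls if $m\le\sqrt K$, which the better of Algorithms 1 and 2 attains.*

*Proof.* The upper bounds are Corollary 1(b) and Theorem 5. The lower bounds are Theorems 3 and 6. □

## 5 Implementation

Theorem 2 also covers several common variations of Algorithm 1.

**Pruning the Working Set.** Constraints may be removed from $W$ as long as we keep the first constraint, the support vectors of the current quadratic program, and the support vectors of the most recent sweep. In the proof of Lemma 1, we then restrict $F_{t-1}$ to its support vectors, which changes neither its minimizer nor its minimum.

**Using the $n$-Slack Problem.** One may instead solve the $n$-slack problem over all cached labels after each sweep, which is a regularized multi-cut method. Lemmas 1 and 2 then hold with $F_t=\frac12\|\cdot\|^2+\frac Cn\sum_i\max\{0,c_i\}$ and $\tau_t=0$, so the bound (2) holds as well.

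**Enlarging the Cache.** A cache may contain labels that the oracle never returned. In sequence tagging, it can consist of all paths through the lattice edges seen so far. Every miss then adds an edge, so $M$ is at most the average number of edges used, even though $\mathcal Y$ is exponentially large.

## 6 Conclusions

We showed that the label cache of the 1-slack algorithm reduces its guarantee from $O(K)$ to $O((m^2K)^{1/3})$ sweeps, and that this makes the algorithm optimal in its number of oracle rounds. For arbitrary caches, the guarantee improves with the square of the miss rate. For $m\le\sqrt K$ and large $n$, selective calls save a further factor of order $m^{1/3}$, and no deterministic algorithm saves more. These are worst-case results, and we have not evaluated Algorithm 2 experimentally. The proofs use only that the risk is an average of maxima of affine functions with bounded gradients, so they also apply to quadratically regularized Benders and Lagrangian decomposition.

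## Appendix

**Lemma 3.** *For any $w$ and $\mu>0$, let $g_i=\nabla r_i^\mu(w)$ and $s=\frac C{2n}\sum_i\|g_i\|^2$. There is a quadratic function $L\le P$, with the identity as its Hessian, such that*
$$
P_\mu(w)=L(w)-\mu s,\qquad\nabla P_\mu(w)=\nabla L(w),\qquad P_{\tilde\mu}\ge L-\tilde\mu s\ \text{ for all }\tilde\mu>0 .
$$

*Proof.* Let $u_i=w-\mu g_i$ and $a_i(u)=r_i(u_i)+g_i^T(u-u_i)$. Since $g_i$ is a subgradient of $r_i$ at $u_i$, we have $a_i\le r_i$. Define
$$
L(u)=\tfrac12\|u\|^2+\frac Cn\sum_ia_i(u).
$$
Then $L\le P$ and $\nabla L(w)=w+\frac Cn\sum_ig_i=\nabla P_\mu(w)$.

Taking envelopes preserves inequalities, so $r_i^{\tilde\mu}\ge a_i^{\tilde\mu}=a_i-\frac{\tilde\mu}2\|g_i\|^2$. Moreover,
$$
r_i^\mu(w)=r_i(u_i)+\tfrac\mu2\|g_i\|^2=a_i(w)-\tfrac\mu2\|g_i\|^2 .
$$
Averaging over $i$ gives the remaining two claims. □
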